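# Allocation Models of Vector Maximum Problems: A Threshold at Three Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KOJIMA (1971) studied the maximization of $p$ objects under $q$ resource constraints. BILLERA and BIXBY (1973a) showed that one compactly generated convex attainable set can always be obtained by dividing finitely many commodities among the objects. We ask whether a single such allocation problem, with supplies linear in the resources, can serve at all resource levels. For convex problems with constant returns to scale, the answer depends on $q$. If $q=1$, it can do so exactly. If $q=2$, it can do so within any factor $1+\varepsilon$, but for $p\ge3$ not always exactly with concave objective functions. If $q\ge3$, the trivial factor $p$ is the best possible in the worst case, even when arbitrary objective functions are allowed.

The same construction gives a totally balanced game without side payments, with $p+3$ types and payoffs generated in $[0,1]$, which no exchange market with finitely many commodities approximates from above, for all populations, with error less than $1-1/p$. For a fixed set of $n$ players and concave utilities, the worst-case number of commodities is $2^{n+O(\log n)}$.

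## 1. A Vector Maximum Problem and Its Allocation Models

Inequalities between vectors, strict or not, are read componentwise. We write $e_i$ for the unit vectors, $\mathbf 1$ for a vector of ones, and $a\circ b$ for the componentwise product. KOJIMA (1971, Section 7) considers the following pair of problems, in which objects and constraints exchange their roles.

**Basic Problem:** Given resources $z\in R^q$, maximize $f(x)\in R^p$ over $x\in M$ subject to $g(x)\le z$. Dually, given $y\in R^p$, minimize $g(x)$ over $x\in M$ subject to $f(x)\ge y$.

For nonnegative $f$ and $g$, the attainable values of both problems are recorded in
$$T=\{(z,y)\in R^q_+\times R^p_+;\ g(x)\le z,\ f(x)\ge y\ \text{ for some } x\in M\}.$$
We treat the convex case with constant returns to scale.

**Assumption 1-1:**

(i) $T$ is a closed convex cone.

(ii) If $(z,y)\in T$, $z'\ge z$ and $0\le y'\le y$, then $(z',y')\in T$.

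(iii) $(0,y)\in T$ only for $y=0$, and some $(z,y)\in T$ has $y>0$.

We call such a set a *technology* and its elements *plans*. Every technology comes from a Basic Problem, with $M=T$ and $f,g$ the projections. The attainable set $Y(z)=\{y;\ (z,y)\in T\}$ is compact and convex.

In Basic Problem one unit of a resource may serve several objects together. In the next problem each resource is a package of commodities, and each unit of a commodity serves one object only.

**Problem 1-1:** Let $E$ be a nonnegative $m\times q$ matrix, and let $F_1,\dots,F_p$ be functions from $R^m_+$ to $R_+$. Given $z$, maximize $(F_1(x_1),\dots,F_p(x_p))$ over bundles $x_i\in R^m_+$ subject to $\sum_i x_i\le Ez$.

Let $\hat Y(z)$ be the set of $y\ge0$ such that $y_i\le F_i(x_i)$ for all $i$ for some such bundles.

**Definition 1-1:** For $c\ge1$, Problem 1-1 is a *$c$-model* of $T$ with $m$ commodities if
$$Y(z)\subset\hat Y(z)\subset cY(z)\qquad\text{for all } z\ge0.$$
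A 1-model is *exact*. A model is *regular* if all $F_i$ are continuous, concave, nondecreasing and positively homogeneous.

An exact model has the same weak Pareto, Pareto and strong maximum values as Basic Problem at every $z$, and the same efficient uses of resources in the dual problem. A $c$-model changes the value of each minimum component maximum problem (KOJIMA 1971, Section 2) by a factor of at most $c$. The number $m$ is finite but otherwise free. Thus we are asking whether joint production can always be removed by listing more commodities.

**Theorem 1-1:** Consider technologies with $p$ objects and $q$ constraints satisfying Assumption 1-1.

(i) If $q=1$, every technology has a regular exact model.

(ii) If $q=2$, every technology has, for each $\varepsilon>0$, a regular $(1+\varepsilon)$-model with at most $2\lceil p/\varepsilon\rceil^p$ commodities. For each $p\ge3$, some technology has no exact model with concave $F_i$.

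(iii) If $q\ge3$, every technology has a regular $p$-model. Some technology has no $c$-model with $c<p$, whatever the number of commodities and the functions $F_i$.

The proof occupies Sections 2 to 5. We do not decide whether exact models always exist for $p=q=2$. Sections 6 and 7 treat market games.

The closest earlier work concerns a single attainable set, with no homogeneity required of the $F_i$. BILLERA and BIXBY (1973a, 1974) constructed concave representations, KALAI and SMORODINSKY (1975) bounded the number of commodities from below, and WEBER (1977) studied quasiconcave representations. When $E$ is the identity, Problem 1-1 is a nonjoint technology in the sense of HALL (1973).

## 2. Fundamental Theory of Prices

This section relates models to prices. Call $(u,v)\in R^p_+\times R^q_+$ *valid* if $\langle u,y\rangle\le\langle v,z\rangle$ for every plan. A set $\Gamma$ of valid pairs *determines* $T$ if every nonnegative $(z,y)\notin T$ violates the inequality of some member of $\Gamma$.

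Separation from the closed convex cone $T-(\{0\}\times R^p_+)$ shows that the set of all valid pairs determines $T$. Since $v$ may be increased slightly, so does the set of valid pairs with $v>0$.

We shall also use the fact that an infimum $F$ of nondecreasing affine functions is continuous on $R^m_+$ if it is finite there. Upper semicontinuity is clear. If $x^k\to x$ and $0<\theta<1$, then eventually $x^k\ge\theta x$, so $F(x^k)\ge\theta F(x)+(1-\theta)F(0)$. This gives lower semicontinuity.

**Lemma 2-1:** Let $Z\subset R^q_+$, and let a set $\Gamma$ determining $T$ be divided into finitely many classes. Suppose that each class has its own finitely many commodities and matrix $E\ge0$, together with

(i) bundles $x_i(z,y)\ge0$ with $\sum_i x_i(z,y)\le Ez$, for every plan with $z\in Z$;

(ii) for each $(u,v)$ in the class, a row vector $\pi\ge0$ such that $\pi E\le cv$ and $\langle\pi,x_i(z,y)\rangle\ge u_iy_i$ for all these plans and all $i$.

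Then there are regular functions $F_i$ of all these commodities such that $\hat Y(z)\subset cY(z)$ for every $z\ge0$, and $Y(z)\subset\hat Y(z)$ for every nonnegative multiple $z$ of a point of $Z$.

*Proof.* Stack the matrices and the bundles of all classes, and extend each $\pi$ by zeros outside its class. Define
$$F_i(x)=\inf\{\langle\pi,x\rangle/u_i;\ (u,v)\in\Gamma,\ u_i>0\},$$
where $\pi$ is the price vector of $(u,v)$. The index set is nonempty because $(0,e_i)\notin T$. Hence $F_i$ is regular.

By (ii), $F_i(x_i(z,y))\ge y_i$. With (i) and homogeneity, this gives the second inclusion. If $y\in\hat Y(z)$ is attained by bundles $x_i$, then for every $(u,v)\in\Gamma$,
$$\langle u,y\rangle\le\sum_i\langle\pi,x_i\rangle\le\langle\pi,Ez\rangle\le c\langle v,z\rangle .$$
Hence $y/c\in Y(z)$. Q.E.D.

Intersecting markets by stacking their commodities is a device of BILLERA and BIXBY (1973a, 1973b). As in their polyhedral construction, a polyhedral $T$ has an exact model with one commodity for each defining inequality: take $E=v$, $x_i=u_iy_i$ and $\pi=1$.

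For the converse we use the multiplier theorem under Slater's constraint qualification (see MANGASARIAN 1969).

**Lemma 2-2:** Let $\Phi$ be a concave function and $\Psi$ a vector of convex functions on a convex set $D$. Suppose that $\Psi<0$ at some point, and that $\Phi\le0$ wherever $\Psi\le0$. Then $\Phi\le\langle\pi,\Psi\rangle$ on $D$ for some $\pi\ge0$.

**Corollary 2-1:** Take an exact model with concave $F_i$, and delete the commodities whose rows in $E$ are zero. For every valid $(u,v)$ there is $\pi\ge0$ with $\pi E\le v$ and $u_iF_i(x)\le\langle\pi,x\rangle$ for all $i$ and $x\ge0$.

*Proof.* Apply Lemma 2-2 to $\Phi=\sum_i u_iF_i(x_i)-\langle v,z\rangle$ and $\Psi=\sum_i x_i-Ez$, in the nonnegative variables $x_1,\dots,x_p,z$. Then put all but one of these variables equal to zero and use $F_i\ge0$. Q.E.D.

The factor $p$ is obtained by giving each object a private copy of every resource, as is done for public goods (FOLEY 1970).

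**Theorem 2-1:** Every technology has a regular $p$-model.

*Proof.* The function
$$\varphi_i(z)=\max\{y_i;\ y\in Y(z)\}=\inf\{\langle v,z\rangle/u_i;\ (u,v)\text{ valid},\ u_i>0\}$$
is regular. Let $Ez$ consist of $p$ copies of $z$, and let $F_i$ be $\varphi_i$ applied to the $i$-th copy. Then $\hat Y(z)=\{y;\ 0\le y\le\varphi(z)\}$ contains $Y(z)$. Moreover $\varphi(z)/p$ is the mean of the points $\varphi_i(z)e_i\in Y(z)$. Q.E.D.

This model has a strong maximum solution at every $z$, so it retains no conflict between the objects. Section 5 shows that its factor nevertheless cannot be improved.

## 3. Problems with Resources in Bounded Proportions

Here we construct models which are exact as long as the ratios between the resources stay bounded.

**Theorem 3-1:** For every technology and every $\kappa\ge1$, there is a Problem 1-1 with regular $F_i$ such that $\hat Y(z)=Y(z)$ whenever $\max_j z_j\le \kappa\min_j z_j$. In particular, every technology with $q=1$ has a regular exact model.

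*Proof.* We apply Lemma 2-1 with $c=1$ and $Z=[1,\kappa]^q$. Choose the units of the objects so that $y\le\mathbf 1$ for all plans with $z\in Z$. Let $\Gamma$ consist of the valid pairs with $\sum_j v_j=1$. It is bounded by Assumption 1-1 (iii). Put $D=p\kappa$ and $\delta=1/(q(p+q)D)$.

For $(u,v)\in\Gamma$, round $u$ down to $\bar u$ and $v$ up to $\bar v$, with components that are multiples of $\delta$. Choose $\ell$ with $v_\ell\ge1/q$. The triple $(\bar u,\bar v,\ell)$ is the class of $(u,v)$. Note that $(\bar u,\bar v)$ is valid.

A class has $q$ ordinary commodities with supplies $z_1,\dots,z_q$, and $p+q$ auxiliary commodities, each with supply $z_\ell$. For a plan with $z\in Z$, put $\theta_i=\bar u_iy_i/\langle\bar v,z\rangle$, and let $\theta_k$ be the largest of these numbers. Since $\sum_i\theta_i\le1$, we have $\sum_{i\ne k}\theta_i\le1-1/p$. Each object $i\ne k$ receives

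- the fraction $\theta_i$ of the supply of every commodity;
- a further $y_i/D$ units of auxiliary commodity $i$;
- a further $\theta_iz_j/D$ units of auxiliary commodity $p+j$, for $j=1,\dots,q$.

The further amounts of any one commodity total at most $1/p\le z_\ell/p$, so this is feasible. Object $k$ receives everything left.

For $(u,v)$ in the class, price auxiliary commodity $i$ at $D(u_i-\bar u_i)$ and auxiliary commodity $p+j$ at $D(\bar v_j-v_j)$. These prices total at most $1/q$. Price ordinary commodity $j$ at $v_j$, except that this total is subtracted from $v_\ell$. Then $\pi\ge0$ and $\pi E=v$. For $i\ne k$,
$$\langle\pi,x_i\rangle=\theta_i\langle v,z\rangle+(u_i-\bar u_i)y_i+\theta_i\langle\bar v-v,z\rangle=u_iy_i .$$
Therefore $\langle\pi,x_k\rangle=\langle v,z\rangle-\sum_{i\ne k}u_iy_i\ge u_ky_k$. Q.E.D.

## 4. Problems with Two Constraints

With two resources, the relative prices form a line, on which concave functions can all be interpolated over the same intervals. The next lemma uses this. We identify $x\in R^2$ with the affine function $x(\tau)=\langle(1,\tau),x\rangle$.

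**Lemma 4-1:** Let $W_1,\dots,W_p$ be nonnegative concave functions on $(0,\infty)$, let $L$ be a nonempty relatively closed subset of $(0,\infty)$, and let $z\in R^2_+$. If $\sum_iW_i(\tau)\le z(\tau)$ on $L$, then there are $x_i\in R^2_+$ with $\sum_i x_i\le z$ and $W_i(\tau)\le x_i(\tau)$ on $L$.

*Proof.* Let $Z_i$ be the set of $x\in R^2_+$ with $x(\tau)\ge W_i(\tau)$ on $L$. The set $Z=\sum_i Z_i$ is a closed convex subset of $R^2_+$, and $Z+R^2_+=Z$. If $z\notin Z$, a nonnegative vector strictly separates $z$ from $Z$, and it can be perturbed to a positive one. It therefore suffices to find, for each $\tau>0$, points $x_i\in Z_i$ with $\sum_i x_i(\tau)\le z(\tau)$.

Each $W_i$ is nondecreasing, and $W_i(\tau)/\tau$ is nonincreasing. An affine function that dominates $W_i$ near $0$ and near $\infty$ has nonnegative coefficients. There are four cases.

- If $\tau\in L$, take a supporting line of $W_i$ at $\tau$.
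- If $\tau$ lies in a gap $(\tau',\tau'')$ of $L$ with both ends in $L$, take the line agreeing with $W_i$ at these ends. It dominates $W_i$ outside the gap. The sum of these lines is at most $z(\cdot)$ at both ends, hence also at $\tau$.
- If $\tau>\tau'=\max L$, take the constant $W_i(\tau')$. The sum is at most $z(\tau')\le z(\tau)$.
- If $\tau<\tau''=\min L$, take the line through the origin with slope $W_i(\tau'')/\tau''$. At $\tau$ the sum is at most $(\tau/\tau'')z(\tau'')\le z(\tau)$.

Q.E.D.

**Theorem 4-1:** For every $\varepsilon>0$, every technology with $q=2$ has a regular $(1+\varepsilon)$-model with at most $2\lceil p/\varepsilon\rceil^p$ commodities.

*Proof.* The dual problem gives the unit costs
$$c_i(\tau)=\inf\{z(\tau);\ (z,e_i)\in T\}\qquad(\tau>0).$$
They are finite, positive and concave, and $c_i(\tau)y_i\le z(\tau)$ for every plan.

Let $\Gamma$ consist of the valid pairs $(u,(1,\tau))$ with $\tau>0$. Such a pair has $u_i\le c_i(\tau)$. With $\delta=1/\lceil p/\varepsilon\rceil$, choose $\theta\in\{\delta,2\delta,\dots,1\}^p$ such that
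$$u_i\le\theta_ic_i(\tau)\le u_i+\delta c_i(\tau)\qquad(i=1,\dots,p),$$
and let $\theta$ be the class of the pair. Then
$$\sum_i\theta_ic_i(\tau)y_i\le(1+\varepsilon)z(\tau)\qquad\text{for all plans }(z,y).\tag{1}$$

For a nonempty class $\theta$, let $L$ be the set of all $\tau>0$ satisfying (1). It is relatively closed, because the $c_i$ are continuous. Give the class two commodities, with supply $(1+\varepsilon)z$. For each plan, Lemma 4-1 with $W_i=\theta_iy_ic_i$ divides this supply into bundles with $x_i(\tau)\ge\theta_ic_i(\tau)y_i$ on $L$. The price vector $\pi=(1,\tau)$ then satisfies Lemma 2-1 (ii) with $c=1+\varepsilon$. Q.E.D.

For concave models, the error cannot be removed in general.

**Theorem 4-2:** The technology consisting of all $(z,y)\in R^2_+\times R^3_+$ such that
$$2sy_1+(1-s^2)y_2+s^3y_3\le z_1+s^4z_2\qquad(0\le s\le1)\tag{2}$$
has no exact model with concave $F_i$.

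*Proof.* For $\alpha,\beta\in(0,1]$, put
$$y=(\beta,\,1,\,1/\alpha),\qquad z=\left(1+\beta^2+\frac{64\beta^3}{\alpha},\ \frac1{2\alpha^2}\right).$$
The right side of (2) minus the left side is
$$(s-\beta)^2+\frac{64\beta^3}{\alpha}+\frac{s^4}{2\alpha^2}-\frac{s^3}{\alpha}.$$
This is nonnegative for $s\le4\beta$. For $s\ge4\beta$ it is nonnegative because $(s-\beta)^2\ge s^2/2$ and $s^2/2+s^4/(2\alpha^2)\ge s^3/\alpha$. So $(z,y)$ is a plan.

Suppose that there is an exact concave model with $m$ commodities. Let $\pi^s$ be the price vector given by Corollary 2-1 for inequality $s$ of (2), and put $w^s_h=\pi^s_hE_{h1}$. Then $\sum_h w^s_h\le1$ and $\sum_h\pi^s_hE_{h2}\le s^4$.

Fix $\alpha$, and let $\beta$ be so small that $z_1\le2$. Take bundles attaining the above plan, and write $x_3=\sigma\circ Ez$ with $\sigma\in[0,1]^m$. At the prices $\pi^\alpha$,
$$\alpha^2\le\langle\pi^\alpha,x_3\rangle\le2\langle w^\alpha,\sigma\rangle+\alpha^2/2 .$$
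Hence some $h$ has $w^\alpha_h\sigma_h\ge\alpha^2/(4m)$. Both factors are at most 1, so each is at least $\alpha^2/(4m)$.

At the prices $\pi^\beta$, the first two bundles are together worth at least $2\beta^2+(1-\beta^2)$. Thus
$$w^\beta_h\sigma_h\le\langle\pi^\beta,x_3\rangle\le z_1+\beta^4z_2-(1+\beta^2)=\frac{64\beta^3}{\alpha}+\frac{\beta^4}{2\alpha^2}.$$
So $w^\beta_h\le C\beta^3$, where $C$ depends only on $\alpha$ and $m$.

Put $H(s)=\{h;\ w^s_h\ge s^2/(4m)\}$. We have shown that, for each $\alpha$, we have $H(\alpha)\not\subset H(\beta)$ for all sufficiently small $\beta$. A sequence decreasing fast enough therefore gives infinitely many different subsets of $\{1,\dots,m\}$, which is impossible. Q.E.D.

For $p>3$, add the inequalities $y_i\le z_1$ $(i>3)$. An exact concave model of the enlarged technology would give one of (2) on dropping the added objects. This completes Theorem 1-1 (ii).

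## 5. Problems with Three or More Constraints

In this section the $F_i$ are arbitrary, so prices are not available. We use a colouring argument instead.

A *$p$-ranked line* is a finite nonempty linearly ordered set with $p$ injective functions $\rho_1,\dots,\rho_p$ into the positive integers. For a nonempty interval $I$ of the line, let $\operatorname{top}_i(I)$ be the element of $I$ with the largest $\rho_i$. Call $I$ *spread* if its $p$ tops are distinct.

**Lemma 5-1:** For all $p,k\ge1$ there is a $p$-ranked line $L(p,k)$ such that every colouring of it with at most $k$ colours has a spread interval whose tops have the same colour.

*Proof.* Fix $k$. For $p=1$ take one point. Given $L=L(p,k)$, we construct $(p+1)$-ranked lines $L_0,\dots,L_k$ such that $L_j$ has the required property for at most $j$ colours. Let $L_0$ be one point. It has no colouring with zero colours, so there is nothing to check.

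Form $L_j$ by inserting a copy of $L_{j-1}$ immediately after each element of $L$. Shift the first $p$ ranks on $L$ and on each copy by constants, so that they are injective on $L_j$ and every element of $L$ outranks every inserted element. Let $\rho_{p+1}$ be the position in $L_j$.

Colour $L_j$ with at most $j$ colours. Then $L$ has a spread interval $I$ whose $p$ tops have a common colour $\gamma$. Consider the copy following the last element of $I$.

If this copy has no element of colour $\gamma$, it uses at most $j-1$ colours, and it contains the required interval by induction. Otherwise let $b$ be an element of colour $\gamma$ in it. The interval of $L_j$ from the first element of $I$ to $b$ has the same first $p$ tops as $I$, and its last top is $b\notin L$. So this interval is as required. Take $L(p+1,k)=L_k$. Q.E.D.

Place the lines $L(p,2),L(p,3),\dots$ one after another, and number their elements $r=1,2,\dots$ in order. From now on, an interval lies within one of these lines. Put $\alpha_0=1$, and for $r$ in $L(p,k)$ put
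$$u^r_i=k^{\rho_i(r)},\qquad \alpha_r=k\,\alpha_{r-1}\sum_{s\le r}\langle u^s,\mathbf 1\rangle .$$
Let $T_p$ consist of all $(z,y)\in R^3_+\times R^p_+$ such that
$$\langle u^r,y\rangle\le z_1+\alpha_rz_2+z_3/\alpha_r\qquad(r=1,2,\dots).\tag{1}$$
This is a technology; note that $(e_2,\mathbf 1)\in T_p$. The second and third resources serve to make all inequalities outside a chosen interval inactive.

**Lemma 5-2:** For a spread interval $I=[a,b]$ in $L(p,k)$, put
$$y_i(I)=1/u_i^{\operatorname{top}_i(I)},\qquad z(I)=\left(1+\frac pk,\ \frac1{k\alpha_b},\ \frac{\alpha_a}k\right).$$
Then $(z(I),y(I))\in T_p$, and
$$\alpha_rz_2(I)+z_3(I)/\alpha_r\le2/k\qquad(r\in I).\tag{2}$$

*Proof.* Inequality (2) holds because $\alpha_r$ increases. For $r\in I$, the term $u^r_iy_i(I)$ equals 1 if $r=\operatorname{top}_i(I)$, and is at most $1/k$ otherwise. Since $I$ is spread, $\langle u^r,y(I)\rangle\le1+p/k$.

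For the other $r$, use $y(I)\le\mathbf 1$. If $r>b$, then $\alpha_rz_2(I)\ge\alpha_r/(k\alpha_{r-1})\ge\langle u^r,\mathbf 1\rangle$. If $r<a$, then $z_3(I)/\alpha_r\ge\alpha_a/(k\alpha_{a-1})\ge\langle u^r,\mathbf 1\rangle$. Q.E.D.

**Theorem 5-1:** If $T_p$ has a $c$-model, with any finite number of commodities and any functions $F_i$, then $c\ge p$.

*Proof.* For every spread interval $I$, fix bundles $x_i(I)$ with
$$F_i(x_i(I))\ge y_i(I),\qquad \sum_i x_i(I)\le Ez(I).$$
Write $x_i(I)=\sigma_i(I)\circ Ez(I)$, where $\sigma_i(I)\in[0,1]^m$ and $\sum_i\sigma_i(I)\le\mathbf 1$. Fix a positive integer $d$. Obtain $\bar\sigma_i(I)$ by rounding each component of $\sigma_i(I)$ up to a multiple of $1/d$. Give the element $r$ the colour
$$\{(i,\bar\sigma_i(I));\ 1\le i\le p,\ I\text{ spread},\ \operatorname{top}_i(I)=r\}.$$
There are at most $k_0=2^{p(d+1)^m}$ colours.

Let $k\ge k_0$. By Lemma 5-1, $L(p,k)$ has a spread interval $I$ whose tops have one colour. Let $r$ be one of these tops. For each $i$, the pair $(i,\bar\sigma_i(I))$ belongs to the colour of $\operatorname{top}_i(I)$, hence to that of $r$. So there are spread intervals $I_1,\dots,I_p$ in $L(p,k)$ with
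$$\operatorname{top}_i(I_i)=r,\qquad\bar\sigma_i(I_i)=\bar\sigma_i(I).$$
In particular,
$$\sum_i\sigma_i(I_i)\le\sum_i\bar\sigma_i(I)\le(1+p/d)\mathbf 1.\tag{3}$$

Now give object $i$ the bundle $x_i(I_i)$, and put
$$z^*=\Big((1+p/d)(1+p/k),\ \sum_i z_2(I_i),\ \sum_i z_3(I_i)\Big).$$
Use (3) for the first column of $E$, and $\sigma_i(I_i)\le\mathbf 1$ for the other two. This gives $\sum_i x_i(I_i)\le Ez^*$. Since $F_i(x_i(I_i))\ge1/u^r_i$, we obtain
$$(1/u^r_1,\dots,1/u^r_p)\in\hat Y(z^*)\subset cY(z^*).$$
The element $r$ lies in every $I_i$. Hence inequality $r$ of (1), together with (2), gives
$$p\le c\,\big[(1+p/d)(1+p/k)+2p/k\big].\tag{4}$$
Let $k\to\infty$ and then $d\to\infty$. Q.E.D.

For $q>3$, add resources which do not occur in (1). Putting them equal to zero turns a $c$-model of the enlarged technology into one of $T_p$. With Theorems 2-1, 3-1, 4-1 and 4-2, this proves Theorem 1-1.

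The obstruction is already visible in linear problems, although each of them has an exact model.

**Corollary 5-1:** For all $p$, $m$ and $c<p$, some polyhedral technology with $p$ objects and three constraints has no $c$-model with at most $m$ commodities.

*Proof.* Choose $d$, and then $k\ge2^{p(d+1)^m}$, so that (4) fails. Keep only those inequalities (1) which belong to $L(p,2),\dots,L(p,k)$. The preceding proof applies unchanged. Q.E.D.

Thus the bound of Theorem 4-1, which does not depend on the technology, has no analogue for three constraints at any factor below $p$.

## 6. Games with Many Players of Each Type

A *game* without side payments on a finite set $N$ assigns to each nonempty $S\subset N$ a set $V(S)=C(S)-R^S_+$, where $C(S)\subset R^S$ is nonempty, compact and convex. Vectors in $R^S$ are extended by zeros, and $\mathbf 1_S$ is the indicator vector of $S$. The game is *totally balanced* if
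$$\sum_S\gamma_SV(S)\subset V(S')\quad\text{whenever}\quad\gamma_S>0,\ \sum_S\gamma_S\mathbf 1_S=\mathbf 1_{S'},$$
the sums being over any family of coalitions.

An *exchange market* with $m$ commodities gives player $j$ an endowment $\omega_j\in R^m_+$ and a utility $F_j:R^m_+\to R$. Disposal is free, so a coalition $S$ attains
$$\hat V(S)=\Big\{y\in R^S;\ y_j\le F_j(x_j)\ (j\in S)\text{ for some }x_j\ge0\text{ with }\sum_{j\in S}x_j\le\sum_{j\in S}\omega_j\Big\}.$$

With side payments, totally balanced games are market games (SHAPLEY and SHUBIK 1969), and WOODERS (1994) obtained an asymptotic equivalence between large games and markets. Without side payments, totally balanced games are represented by markets with production (BILLERA 1974). We show that, for large populations, exchange markets do not suffice even approximately.

Take $p$ types of consumers and three types of owners, with an unlimited number of players of each type. For a finite coalition $S$, let $z(S)\in R^3_+$ list its numbers of owners. Let $C(S)$ consist of the $y\in[0,1]^S$ which vanish on the owners and whose $p$ sums over the consumer types form a vector attainable in $T_p$ from $z(S)$. Since $T_p$ is a convex cone, the resulting game $V$ is totally balanced on every finite set of players.

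**Theorem 6-1:** Consider an exchange market with finitely many commodities, in which the endowment and the utility of a player depend only on the player's type. The utilities may be arbitrary functions. If, for the above game,
$$V(S)\subset\hat V(S)\subset V(S)+\varepsilon\mathbf 1_S\qquad\text{for every finite coalition }S,$$
then $\varepsilon\ge1-1/p$.

*Proof.* Fix $d$. For each $k$ choose a positive integer $\nu_k$ such that $\nu_k(1+p/d)(1+p/k)$ is an integer, and $\nu_ky(I)$ and $\nu_kz(I)$ are integral for all spread intervals $I$ of $L(p,k)$.

Let $S(I)$ be a coalition with $\nu_ky_i(I)$ consumers of type $i$ and $\nu_kz_j(I)$ owners of type $j$. By Lemma 5-2, the game allows all its consumers the payoff 1. Fix an allocation of its endowment which gives each consumer utility at least 1. Let $\sigma_i(I)$ be the vector of fractions of this endowment which go to the consumers of type $i$. The colouring in the proof of Theorem 5-1 gives, for $k\ge k_0$, an element $r$ and spread intervals $I_1,\dots,I_p$ of $L(p,k)$ with
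$$\operatorname{top}_i(I_i)=r,\qquad\sum_i\sigma_i(I_i)\le(1+p/d)\mathbf 1.$$

Take disjoint copies of $S(I_1),\dots,S(I_p)$. Replace all their owners of the first type by $\nu_k(1+p/d)(1+p/k)$ such owners, and call the resulting coalition $S^*$. Then $z(S^*)=\nu_kz^*$, with $z^*$ as before.

In $S^*$, for all $i$ at once, the consumers of type $i$ from $S(I_i)$ can keep their bundles. Indeed, their shares of the endowments of the first owners are covered by the last inequality, and all other members of $S(I_i)$ are still present. Give the remaining players nothing.

By hypothesis, some point of $C(S^*)$ gives at least $1-\varepsilon$ to each of these $\nu_k/u^r_i$ consumers of type $i$, for every $i$. Its other components are nonnegative. Inequality $r$ of $T_p$ now gives
$$p(1-\varepsilon)\le(1+p/d)(1+p/k)+2p/k .$$
Let $k\to\infty$ and then $d\to\infty$. Q.E.D.

## 7. Games with a Fixed Number of Players

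For a fixed set of players, the cost of removing production is finite but exponential. Let $m(n)$ be the least $m$ such that every totally balanced $n$-person game equals $\hat V$ for an exchange market with at most $m$ commodities and continuous concave utilities.

BILLERA and BIXBY (1974) conjectured that every such game has an exchange representation. They had proved this for polyhedral games (1973b), and MAS-COLELL (1975) proved it for games balanced with slack. KALAI and SMORODINSKY (1975) gave examples needing $n$ commodities. With side payments, $n$ commodities suffice (SHAPLEY and SHUBIK 1969; see also HART 1982).

**Theorem 7-1:** For $n\ge5$,
$$2^{n-1}/n^2\le m(n)\le n^22^n .$$
The lower bound holds already for polyhedral games.

*Proof of the lower bound.* Following GRAHAM and SLOANE (1980), classify the subsets of $\{1,\dots,n-1\}$ of size $\lfloor(n-1)/2\rfloor$ by their sums modulo $n-1$. Let $A_1,\dots,A_\ell$ be a largest class. Then $\ell\ge2^{n-1}/n^2$, and $|A_r\setminus A_s|\ge2$ for $r\ne s$.

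Put $K=2n$ and $B=2K^{n\ell}$. Let $u^r_j=K^{jr}$ for $j\in A_r$, and $u^r_j=0$ for the other $j\in N=\{1,\dots,n\}$. Define
$$C(S)=\{y\in[-B,1]^S;\ y_n=0,\ \langle u^r,y\rangle\le|S\cap\{n\}|\ \ (r=1,\dots,\ell)\}.$$
These conditions are preserved by balanced combinations, so the game is totally balanced. We need two kinds of points in it.

(a) *For each $r$ and each $j<n$, some $y\in C(N\setminus\{j\})$ has $\langle u^r,y\rangle=1$.*

Choose $i\in A_r\setminus\{j\}$. Put $y_i=1/u^r_i$, put $y=-B$ outside $A_r\cup\{j,n\}$, and put $y=0$ elsewhere. Every other $A_s$ contains a coordinate with value $-B$, so $\langle u^s,y\rangle\le0$.

(b) *For $r\ne r'$ and $S=N\setminus(A_r\cap A_{r'})$, some $y\in C(S)$ has $\langle u^r,y\rangle=\langle u^{r'},y\rangle=1$.*

On $D=A_r\setminus A_{r'}$, with $i=\min D$, put
$$y_i=2K^{-ir},\qquad y_j=-K^{-jr}/(|D|-1)\quad(j\in D\setminus\{i\}).$$
Define $y$ in the same way on $A_{r'}\setminus A_r$, using $r'$. Put $y_n=0$, and $y=-B$ on the rest of $S$. The two equalities hold.

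Let $s\ne r,r'$. If $A_s\not\subset A_r\cup A_{r'}$, then $\langle u^s,y\rangle\le0$ by the choice of $B$. Otherwise $A_s\setminus A_{r'}$ is a subset of $D$ with at least two elements, so it contains some $j>i$. With $t=K^{s-r}$, the coordinates in $D$ contribute at most $2t^i-t^j/n$ to $\langle u^s,y\rangle$. This is at most 0 if $s>r$, and at most $1/2$ if $s<r$. The same bound holds for $A_{r'}\setminus A_r$, which proves (b).

Now take a concave market representing the game, and delete the commodities which nobody owns. Fix $r$. Since $\langle u^r,y\rangle\le1$ on $V(N)$, Lemma 2-2 gives $\pi\ge0$ such that the numbers
$$\beta_j=\sup_{x\ge0}\big[u^r_jF_j(x)-\langle\pi,x-\omega_j\rangle\big]$$
have sum at most 1. If $S$ attains $y$ with bundles $x_j$, then
$$\langle u^r,y\rangle+\Big\langle\pi,\sum_{j\in S}(\omega_j-x_j)\Big\rangle\le\sum_{j\in S}\big[u^r_jF_j(x_j)-\langle\pi,x_j-\omega_j\rangle\big]\le\sum_{j\in S}\beta_j.\tag{1}$$
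Since $0\in V(\{j\})$, each $\beta_j\ge0$. By (a) and (1), $\beta_j=0$ for $j<n$ and $\beta_n=1$. As $u^r_n=0$, we have $\beta_n=\langle\pi,\omega_n\rangle$. So player $n$ owns some commodity $h(r)$ of positive price.

Take an allocation attaining the point (b). Equality holds throughout (1). Hence no commodity of positive price is wasted, and none is held by a player with $u^r_j=0$. The coalition's positive supply of $h(r)$ is therefore held entirely within $A_r\setminus A_{r'}$. Likewise, in the same allocation, its positive supply of $h(r')$ is held entirely within $A_{r'}\setminus A_r$. Thus $h(r)\ne h(r')$, and there are at least $\ell$ commodities.

*Proof of the upper bound.* Rescale the payoffs so that $C(S)\subset[0,1]^S$. Write $a(S)=\sum_{j\in S}a_j$. Call $(u,a)\ge0$ valid if $\langle u,y\rangle\le a(S)$ for all $S$ and $y\in C(S)$.

The convex cone generated by the points $(\mathbf 1_S,y)$ with $y\in C(S)$, and by the points $(0,-e_j)$, is closed. This is because the generators form a compact set whose convex hull misses 0. By total balancedness, the cone contains $(\mathbf 1_S,y)$, for $y\in R^S$, exactly when $y\in V(S)$. So every $y\in R^S\setminus V(S)$ satisfies $\langle u,y\rangle>a(S)$ for some valid pair. The singleton coalitions ensure $a\ge0$ in this separation.

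There are two kinds of commodities, with one unit of each.

- For $i\in N$ and $A\subset N$, player $i$ owns commodity $(i,A)$.
- For each $S$ and each ordered pair of distinct $k,j\in S$, player $k$ owns $(S,k,j)^+$ and player $j$ owns $(S,k,j)^-$.

Their number is $m=n(n+1)2^{n-1}\le n^22^n$.

For $y\in C(S)$, define bundles $x_j(S,y)$ as follows. Each $(i,A)$ with $i\in S$ is divided equally within $A\cap S$, or within $S$ if $A\cap S$ is empty. For each ordered pair in $S$, player $k$ hands $y_j$ units of $(S,k,j)^+$ to $j$, and $j$ hands all of $(S,k,j)^-$ to $k$. Everything else stays with its owner.

Given a valid pair, put $A_i=\{j;\ a_i\le nu_j\}$ and price $(i,A_i)$ at $a_i$. All prices not specified are zero. Let $L_j(S)$ be the value of the commodities of the first kind in $x_j(S,y)$; it does not depend on $y$. We choose the remaining prices so that
$$a_j+\langle\pi,x_j(S,y)-\omega_j\rangle\ge u_jy_j\qquad(j\in S,\ y\in C(S)).\tag{2}$$

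Suppose first that $A_i\cap S$ is empty for some $i\in S$. Then $L_j(S)\ge a_i/n>u_j$ for every $j\in S$. So (2) holds with zero prices on the commodities indexed by $S$.

Otherwise $L_j(S)\le n^2u_j$ for every $j\in S$. Choose $k\in S$ with $u_k$ largest. For $j\in S\setminus\{k\}$, price $(S,k,j)^+$ at $u_j$ and $(S,k,j)^-$ at $L_j(S)$. Then (2) is an equality for $j\ne k$. The left sides of (2) sum to $a(S)\ge\langle u,y\rangle$, so (2) holds for $k$ as well.

A commodity of the second kind owned by $j$ has price at most $n^2u_j$. Therefore $\langle\pi,\omega_j\rangle\le a_j+mn^2u_j$. Define
$$F_j(x)=\inf\{(a_j+\langle\pi,x-\omega_j\rangle)/u_j;\ (u,a)\text{ valid},\ u_j>0\}.$$
The pair $(\mathbf 1,\mathbf 1)$ is valid and $F_j\ge-mn^2$. So $F_j$ is finite, and hence continuous, concave and nondecreasing. By (2), $V(S)\subset\hat V(S)$.

Finally, every valid pair satisfies $u_jF_j(x)\le a_j+\langle\pi,x-\omega_j\rangle$ for all $x\ge0$. When $u_j=0$, this follows from the bound on $\langle\pi,\omega_j\rangle$. Summing over $S$ gives $\langle u,y\rangle\le a(S)$ on $\hat V(S)$. Hence $\hat V(S)\subset V(S)$. Q.E.D.
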